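\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title{Tverberg's Theorem in Hadamard Manifolds Holds Exactly for Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tverberg's theorem states that any $(r-1)(n+1)+1$ points of $\R^n$ can be divided into $r$ parts whose convex hulls have a common point. We prove that this statement, with geodesic convex hulls, holds in all Hadamard manifolds if and only if $r$ is a prime power. For every other $r$ and all large $n$, it fails for arbitrarily $C^\infty$-small, compactly supported perturbations of the $n$-dimensional hyperbolic metric, and the number of additional points required grows linearly with $n$. It also fails for a $C^1$-open and dense set of complete negatively curved metrics on $\R^n$. The proof converts a counterexample to the topological Tverberg conjecture, which concerns continuous images of simplices, into a counterexample made of convex sets.
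\end{abstract}
{\bf Keywords}: Tverberg's theorem; Radon's theorem; convex hull; combinatorial convexity; Hadamard manifold\\
{\bf Subclass}: 52A35; 52A55; 53C20

\section{Introduction}
In this paper, we determine the numbers of parts for which Tverberg's theorem extends to Hadamard manifolds. The theorem was proved in 1966, see \cite{tverberg}, and reads as follows: any $(r-1)(n+1)+1$ points of $\R^n$ admit a partition into $r$ sets whose convex hulls have a common point. The case $r=2$ is Radon's theorem. Together with the theorems of Helly and Carath\'eodory and the KKM lemma, it forms the core of combinatorial convexity; see \cite{deloera} for a survey with applications to optimization and equilibria.

Our starting point is the work of Bento, Cruz Neto and Melo \cite{bcm}, who examine which of these principles survive in a Hadamard manifold. Building on Ledyaev, Treiman and Zhu \cite{ltz}, they prove versions of Helly's theorem and of the KKM lemma; see also Ivanov \cite{ivanov} for Helly's theorem in geodesic spaces. They point out that the main obstacles are the lack of a Carath\'eodory theorem and the poor understanding of convex hulls of finite sets. Indeed, Lytchak and Petrunin \cite{lp} showed that, for a generic metric, the hull of three points not on a geodesic is full-dimensional. A Carath\'eodory theorem is available for the smaller barycentric hulls, see \cite{bbs}, but these need not be convex. Tverberg's theorem in nonpositive curvature was asked about in \cite{mo}, in the setting of CAT(0) spaces. In singular spaces it fails at once: the three leaves of a tripod have no Radon partition. This example says nothing about manifolds, where the Helly and Radon numbers are the Euclidean ones.

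Let $T_r(M)$ be the least $N$ such that every set of $N$ points in the $n$-dimensional Hadamard manifold $M$ has a partition into $r$ sets whose convex hulls have a common point. If $r$ is a prime power, then $T_r(M)=(r-1)(n+1)+1$. This is a simple consequence of the topological Tverberg theorem of B\'ar\'any, Shlosman and Sz\H{u}cs \cite{bss}, \"Ozaydin \cite{ozaydin} and Volovikov \cite{volovikov}; see Theorem~\ref{thm:pp}. For other $r$ the topological statement is false, by work of \"Ozaydin \cite{ozaydin}, Gromov \cite{gromov}, Mabillard and Wagner \cite{mw}, Frick \cite{frick}, and Blagojevi\'c, Frick and Ziegler \cite{bfz}; stronger counterexamples are in \cite{aks}. That failure does not decide the question for convex hulls, as the Euclidean space itself shows. So it is natural to ask whether Tverberg's theorem for general $r$ is a consequence of convexity, or whether it needs the linear structure.

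We show that convexity is not enough. Our main result, Theorem~\ref{thm:main}, states that if $r$ is not a prime power, then there is an integer $n_r$ such that in every dimension $n\geq n_r$ some Hadamard manifold $M$ satisfies
\begin{equation}\label{eq:main}
T_r(M)\geq (r-1)(n+1)+1+\left\lfloor\frac{n+1}{n_r}\right\rfloor .
\end{equation}
We highlight three features of this result:
\begin{itemize}
\item[a)] The metric can be taken hyperbolic outside an arbitrarily small ball and arbitrarily $C^\infty$-close to the hyperbolic metric. In the hyperbolic space itself Tverberg's theorem holds for all $r$, by the Klein model. Hence the theorem is stable under perturbation of that metric, in all dimensions, exactly when $r$ is a prime power;
\item[b)] Inequality \eqref{eq:main} holds for a $C^1$-open and dense set of complete negatively curved metrics on $\R^n$; see Theorem~\ref{thm:generic};
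\item[c)] The Calder--Eckhoff inequality $T_r\leq(r-1)(T_2-1)+1$, which Bukh \cite{bukh} disproved by an abstract combinatorial construction, fails for the geodesic convexity of smooth manifolds. For fixed $r$ it fails by an arbitrarily large amount.
\end{itemize}

The difficulty is to bound convex hulls from above, since a perturbation that bends them usually also makes them thick. We use two tools. The first is a pointwise criterion for a finite family of functions to bound convex hulls in a single perturbation of the hyperbolic metric (Proposition~\ref{prop:real}). The second is a polyhedral configuration in which an arbitrary smooth map of a simplex satisfies this criterion, up to a controlled error (Proposition~\ref{prop:key}). The topological counterexample is used only through its statement. Two further ingredients are borrowed: the standard device of adding one dimension together with $r-1$ copies of a point, and the use of joins to amplify a counterexample, which comes from \cite{bfz}.

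The paper is organized as follows. Section~\ref{sec2} fixes the notation and contains two lemmas on convex sets and the topological results that we use. Section~\ref{sec3} deals with convex hulls in perturbations of the hyperbolic space. Section~\ref{sec4} contains the polyhedral construction. In Section~\ref{sec5} we prove the results on Tverberg's theorem.

\section{Preliminaries}\label{sec2}
In this section, we collect the conventions and the general facts needed later.

\subsection{Notation and terminology}
A Hadamard manifold $M$ is a complete, simply connected smooth Riemannian manifold of nonpositive sectional curvature. It is diffeomorphic to $\R^n$, and any two points $x,y$ are joined by a unique geodesic $\gamma_{x,y}:[0,1]\to M$, which depends continuously on $x,y$. A set is convex if it contains the geodesic joining any two of its points. We write $\co(A)$ for the smallest convex set containing $A$, and $\cco(A)$ for the smallest closed convex set containing $A$. The Euclidean convex hull is denoted by $\conv(A)$. Throughout, $r\geq2$.

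The value of a quadratic map $Q$ at a vector $\xi$ is written $Q[\xi]$. In particular, $D^2h(x)[\xi]=D^2h(x)(\xi,\xi)$ is the ordinary second derivative of $h$ in the direction $\xi$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a finite set $E$, a subset $V\subset E$ and $w\in\R^E$, we put $w(V)=\sum_{v\in V}w_v$ and
\[
\Delta(V)=\{w\in\R^E:\ w\geq0,\ w(V)=w(E)=1\}.
\]
Standard basis vectors are denoted by $e_v$.

\subsection{Convex analysis elements}

\begin{lemma}\label{lem:sub}
Let $G$ be a continuous function on an open subset of a Hadamard manifold, and assume that $\Omega=\{G\leq c\}$ is compact and connected. Suppose that $\Omega$ has a neighborhood $W$ such that, on every geodesic segment contained in $W$, the function $G$ attains its maximum at an endpoint. Then $\Omega$ is convex.
\end{lemma}
\begin{proof}
The set of pairs $(x,y)\in\Omega\times\Omega$ for which $\gamma_{x,y}$ lies in $\Omega$ is closed and contains the diagonal. It is also open, because a nearby geodesic with endpoints in $\Omega$ lies in $W$, and therefore in $\Omega$. Since $\Omega\times\Omega$ is connected, the lemma follows.
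\end{proof}

The next lemma controls convex hulls when the geodesic equation degenerates to a triangular system
\[
x''=0,\qquad y''=Q_x[x'],\qquad (x,y)\in\R^p\times\R^\mu .
\]
Here $x\mapsto Q_x$ is a smooth, compactly supported field of quadratic maps $\R^p\to\R^\mu$, and $\mu=0$ is allowed. Put $O=\{(x,y):|x|<1\}$.

\begin{definition}\label{def:conv}
For small $s>0$, let $M_s$ be a Hadamard manifold with a chart taking values in $\R^p\times\R^\mu$. We identify points with their coordinates. We say that $M_s$ converges to $Q$ if:
\begin{itemize}
\item[(i)] each compact subset of $O$ lies in the range of the chart for all small $s$;
\item[(ii)] every geodesic segment in the chart can be reparametrized to solve $z''=\Gamma_s(z)[z']$, where the continuous fields of quadratic maps $\Gamma_s$ converge as $s\to0$, uniformly on compact subsets of $O$, to
\[
\Gamma_0(x,y)[(\xi,\zeta)]=(0,Q_x[\xi]).
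\]
\end{itemize}
\end{definition}

A \emph{limit point} of a family of sets $C_s$ is the limit of a sequence of points of $C_{s_j}$, where $s_j\to0$.

\begin{lemma}\label{lem:limit}
Assume that $M_s$ converges to $Q$. Consider finitely many points $z_i^s\to z_i=(x_i,y_i)$ with $|x_i|<1/2$, and let $C_s$ be the closed convex hull of the $z_i^s$ in $M_s$. Then the sets $C_s$ lie in a fixed compact subset of $O$ for small $s$, and each of their limit points $(x,y)$ has the following properties:
\begin{itemize}
\item[(a)] $x\in\conv\{x_i\}$;
\item[(b)] if $U:\R^p\to\R$ is smooth, $\lambda\in\R^\mu$, and the form $D^2U-\langle\lambda,Q\rangle$ is positive semidefinite on a neighborhood of $\conv\{x_i\}$, then
\[
U(x)-\langle\lambda,y\rangle\leq\max_i\big(U(x_i)-\langle\lambda,y_i\rangle\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For a smooth function $G$ and $s\geq0$, put
\[
\mathcal H_sG(z)[Z]=D^2G(z)[Z]+DG(z)\big(\Gamma_s(z)[Z]\big).
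\]
This is the second derivative of $G$ along solutions of $z''=\Gamma_s(z)[z']$. Thus, if $s>0$ and $\mathcal H_sG\geq0$ along a geodesic segment of $M_s$, then the maximum of $G$ on the segment is attained at an endpoint.

Let $G_0=|y|^2+\Lambda|x|^2$ and $\Omega=\{G_0\leq\Lambda/4\}$, a compact ellipsoid in $O$. Choose $C$ with $|Q_x[\xi]|\leq C|\xi|^2$. On $\Omega$ we have $|y|\leq\sqrt\Lambda/2$, so
\[
\mathcal H_0G_0[(\xi,\zeta)]\geq2|\zeta|^2+(2\Lambda-C\sqrt\Lambda)|\xi|^2 .
\]
Fix $\Lambda$ so large that this form is positive definite and all the $z_i$ are interior to $\Omega$. For small $s$, the form $\mathcal H_sG_0$ is positive definite near $\Omega$. By Lemma~\ref{lem:sub}, $\Omega$ is convex in $M_s$, and hence $C_s\subset\Omega$. Consequently the set $C_0$ of limit points is compact, and each of its neighborhoods contains $C_s$ for small $s$.

Now let $G$ be smooth with $\mathcal H_0G\geq0$ near $C_0$, and let $\varepsilon>0$. For small $s$, the form $\mathcal H_s(G+\varepsilon G_0)$ is positive definite on $C_s$. The set
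\[
\{z\in C_s:\ (G+\varepsilon G_0)(z)\leq\max_i(G+\varepsilon G_0)(z_i^s)\}
\]
is then closed and convex, and it contains the $z_i^s$. So it equals $C_s$. Letting $s\to0$ and then $\varepsilon\to0$, we get $G\leq\max_iG(z_i)$ on $C_0$. Applying this to all linear functions of $x$ gives (a). In view of (a), we may apply it to $G=U(x)-\langle\lambda,y\rangle$, which gives (b).
\end{proof}

\subsection{The topological Tverberg theorem}
Item (a) below is proved in \cite{bss,ozaydin,volovikov}. Item (b) is \cite[Theorem 4]{frick}, which relies on \cite{mw,ozaydin}; see also \cite{bfz}.

\begin{theorem}\label{thm:top}
Let $E$ be a set with $(r-1)(m+1)+1$ elements.
\begin{itemize}
\item[(a)] If $r$ is a prime power, then for every continuous $f:\Delta(E)\to\R^m$ there are $w^1,\ldots,w^r\in\Delta(E)$ with pairwise disjoint supports such that $f(w^1)=\cdots=f(w^r)$.
\item[(b)] If $r$ is not a prime power and $m=3r+1$, then there is a continuous $f:\Delta(E)\to\R^m$ for which no such points exist.
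\end{itemize}
\end{theorem}

\section{Convex hulls near the hyperbolic metric}\label{sec3}
In this section, we show that a condition which can be checked at each point separately suffices to produce a Hadamard metric with prescribed bounds on convex hulls.

\begin{definition}\label{def:comp}
Consider finitely many triples $(P_\nu,h_\nu,\lambda_\nu)$, where $P_\nu\subset\R^p$ is a compact convex polytope, $h_\nu$ is a smooth function on its affine hull, and $\lambda_\nu\in\R^\mu$. The family is \emph{compatible} if for every $x\in\R^p$ there is a quadratic map $Q^x:\R^p\to\R^\mu$ such that
\[
D^2h_\nu(x)[\xi]\geq\langle\lambda_\nu,Q^x[\xi]\rangle
\]
whenever $x\in P_\nu$ and $\xi$ is parallel to the affine hull of $P_\nu$.
\end{definition}

No regularity of $Q^x$ in $x$ is required. Let $n=p+\mu$. We use the Klein model of the hyperbolic space, that is, the open unit ball $\mathbb B^n\subset\R^p\times\R^\mu$ with the metric
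\[
g_0=\frac{|dz|^2}{1-|z|^2}+\frac{\langle z,dz\rangle^2}{(1-|z|^2)^2}.
\]
Put $J_s(x,y)=(x,sy)$. The \emph{stretched chart} gives the coordinates $z$ to the point $J_sz\in\mathbb B^n$.

\begin{proposition}\label{prop:real}
Let $0<\varrho\leq1/2$ and $\eta>0$, and let $(P_\nu,h_\nu,\lambda_\nu)$ be a compatible family with all $P_\nu$ contained in $\{|x|<\varrho\}$. There is a smooth symmetric $2$-tensor $\kappa$, with compact support in $\{|x|<\varrho,\ |y|<\varrho\}$, such that:
\begin{itemize}
\item[(a)] $M_s=(\mathbb B^n,g_0+s\kappa)$ is a Hadamard manifold for small $s$, and in the stretched charts $M_s$ converges to a field $Q$;
\item[(b)] if finitely many points $z_i^s$ converge in these charts to points $(x_i,y_i)$ with all $x_i\in P_\nu$, then every limit point $(x,y)$ of their closed convex hulls satisfies $x\in P_\nu$ and
\[
h_\nu(x)-\langle\lambda_\nu,y\rangle\leq\eta+\max_i\big(h_\nu(x_i)-\langle\lambda_\nu,y_i\rangle\big).
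\]
\end{itemize}
\end{proposition}
\begin{proof}
We first construct $Q$. Put $\tilde h_\nu=h_\nu+\eta|x|^2$, so that $0\leq\tilde h_\nu-h_\nu\leq\eta$ on $P_\nu$. Fix $x\in\bigcup_\nu P_\nu$. A small neighborhood of $x$ misses the polytopes that do not contain $x$. Hence, by continuity, all $x'$ in some neighborhood of $x$ satisfy
\[
D^2\tilde h_\nu(x')[\xi]>\langle\lambda_\nu,Q^x[\xi]\rangle
\]
whenever $x'\in P_\nu$ and $\xi\neq0$ is parallel to $P_\nu$. These inequalities are preserved by convex combinations of the quadratic maps. A partition of unity therefore gives a smooth field $Q$, compactly supported in $\{|x|<\varrho\}$, such that at every point of $P_\nu$ the form $D^2\tilde h_\nu-\langle\lambda_\nu,Q\rangle$ is positive definite on the directions parallel to $P_\nu$.

Let $\Pi_\nu$ be the orthogonal projection onto the affine hull of $P_\nu$, and put
\[
U_\nu(x)=\tilde h_\nu(\Pi_\nu x)+\Lambda|x-\Pi_\nu x|^2 .
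\]
For large $\Lambda$, the form $D^2U_\nu-\langle\lambda_\nu,Q\rangle$ is positive definite on all of $\R^p$ at each point of the compact set $P_\nu$, and hence near $P_\nu$. Since $U_\nu=\tilde h_\nu$ on $P_\nu$, item (b) will follow from Lemma~\ref{lem:limit} once we prove (a) for this field $Q$.

Let $\omega(y)$ be a smooth function, equal to $1$ near $0$ and compactly supported in $\{|y|<\varrho\}$. Define
\[
\kappa_{(x,y)}[(\xi,\zeta)]=\frac{2\omega(y)}{1-|x|^2}\,\langle y,Q_x[\xi]\rangle,\qquad g_s=g_0+s\kappa .
\]
For small $s$, $g_s$ is a complete metric, and its sectional curvature tends uniformly to $-1$ as $s\to0$. So $M_s$ is a Hadamard manifold. By the Koszul formula, the Levi-Civita connections satisfy $\nabla^s-\nabla^0=sR_s$, where
\[
g_s(R_s[Z],Y)=(\nabla^0_Z\kappa)(Z,Y)-\tfrac12(\nabla^0_Y\kappa)(Z,Z).
\]
This formula shows that $R_s$ is smooth in $(s,z)$, including at $s=0$. The tensor $\kappa$ vanishes on $\{y=0\}$, so there its covariant and ordinary derivatives agree. At the point $(x,0)$, for $Z=(\xi,0)$ and $Y=(\xi',\zeta')$, the right-hand side thus equals
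\[
-\frac{\langle\zeta',Q_x[\xi]\rangle}{1-|x|^2}=-g_0\big((0,Q_x[\xi]),Y\big).
\]
Therefore
\begin{equation}\label{eq:R0}
R_0(x,0)[(\xi,0)]=-(0,Q_x[\xi]).
\end{equation}
The geodesic equation of $g_s$ in the Klein coordinates is
\[
z''+\frac{2\langle z,z'\rangle}{1-|z|^2}\,z'+sR_s(z)[z']=0 .
\]
The middle term is proportional to $z'$, so a reparametrization removes it. In the stretched chart the equation then becomes $z''=\Gamma_s(z)[z']$, with
\[
\Gamma_s(z)[Z]=-sJ_s^{-1}R_s(J_sz)[J_sZ].
\]
As $s\to0$, the map $J_s$ tends to the projection onto $\R^p\times\{0\}$, and $sJ_s^{-1}$ tends to the projection onto $\{0\}\times\R^\mu$. By \eqref{eq:R0}, $\Gamma_s\to\Gamma_0$ uniformly on compact subsets of $O$, which proves (a).
\end{proof}

\section{A polyhedral model for a map of a simplex}\label{sec4}
In this section, $E$ is a set with $k\geq3$ elements and $f:\R^E\to\R^m$ is an arbitrary smooth map. We attach to $\Delta(E)$ a number of new coordinates, each of which compares a barycentric coordinate with a point of a grid of mesh $\delta$. Making $f$ compatible will cost $O(\delta^2)$ for each new coordinate. There are only $O(1/\delta)$ of them, so the total cost is small.

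\subsection{The cones}
Choose $B>0$ such that $|D^2f(w)(\xi,\xi')|\leq B|\xi||\xi'|$ for all $w\in\Delta(E)$, and put
\[
c_0=\sqrt k\,(k+2),\qquad L=B^2c_0^2+2^kBc_0^2 .
\]
Then choose $\delta>0$, with $1/\delta$ an integer, so small that
\begin{equation}\label{eq:delta}
k\delta\leq1,\qquad 4kL\delta\leq1,\qquad 9L\delta^2(k+d)\leq1,
\end{equation}
where $d:=k2^k(\delta^{-1}+3)$. Let $\Theta$ be the set of quadruples $\theta=(V,v,c,\pm)$ with $v\in V\subset E$ and $c\in\{-\delta,0,\delta,\ldots,1+\delta\}$. It has $d$ elements. Each quadruple defines a linear form on $\R^E$,
\[
\theta(w)=\pm\big(w_v-c\,w(V)\big).
\]
We write the points of $\R^E\times\R^\Theta$ as $a=(w,u)$, with coordinates $a_\iota$, $\iota\in E\sqcup\Theta$. Put $\tau(a)=w(E)$ and define the linear map
\[
\pi:\R^E\times\R^\Theta\to\R\times\R^\Theta,\qquad \pi(w,u)=\big(w(E),\,(\theta(w)+u_\theta)_{\theta\in\Theta}\big).
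\]
The coordinates of $x\in\R\times\R^\Theta$ are denoted by $x_0$ and $x_\theta$.

\begin{definition}
A \emph{label} is a pair $\alpha=(V,b)$ with $\emptyset\neq V\subset E$ and $b\in\{0,\delta,\ldots,1\}^V$. For $v\in V$, put
\[
\theta^+_{\alpha,v}=(V,v,b_v-\delta,+),\qquad\theta^-_{\alpha,v}=(V,v,b_v+\delta,-),
\]
and let $I_\alpha\subset\Theta$ be the set of these $2|V|$ quadruples. Define
\[
K_\alpha=\{(w,u)\geq0:\ w_v=0\text{ for }v\notin V,\ \ u_\theta=0\text{ for }\theta\in I_\alpha\}
\]
and $K^1_\alpha=K_\alpha\cap\{\tau=1\}$. We say that $\alpha$ \emph{fits} a point $w\in\Delta(V)$ if $|w_v-b_v|<\delta$ for all $v\in V$.
\end{definition}

Every $w\in\Delta(V)$ is fitted by some label $(V,b)$. The map $\pi$ is injective on $\spn K_\alpha$. Indeed, if $(w,u)$ lies in this span and $\pi(w,u)=0$, then $w(V)=0$, so $w_v=\theta^+_{\alpha,v}(w)=0$ for $v\in V$, and finally $u=0$.

The first lemma shows that the cones $K_\alpha$ account for all $r$-fold intersections.

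\begin{lemma}\label{lem:fit}
For $j=1,\ldots,r$, let $w^j\in\Delta(V_j)$, and let $u^j\geq0$ be supported in $\Theta_j\subset\Theta$. Assume that the sets $V_j$ are pairwise disjoint, that $\Theta_1\cap\cdots\cap\Theta_r=\emptyset$, and that $\pi(w^j,u^j)$ does not depend on $j$. If $\alpha_j=(V_j,b^j)$ fits $w^j$, then $\Theta_j\cap I_{\alpha_j}=\emptyset$.
\end{lemma}
\begin{proof}
Let $x$ be the common image and take $\theta\in I_{\alpha_j}$. Since $\alpha_j$ fits $w^j$, we have $x_\theta\geq\theta(w^j)>0$. For $i\neq j$ the vector $w^i$ vanishes on $V_j$, so $\theta(w^i)=0$ and $u^i_\theta=x_\theta>0$. Thus $\theta\in\Theta_i$ for all $i\neq j$, and hence $\theta\notin\Theta_j$.
\end{proof}

The second lemma shows that, where the images of two cones cross, certain coordinates must be small.

\begin{lemma}\label{lem:two}
Let $\alpha=(V,b)$ and $\alpha'=(V',b')$ be labels. Let $(w,u)\in K^1_\alpha$ and $(w',u')\in K^1_{\alpha'}$ be distinct points with the same image under $\pi$. Then:
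\begin{itemize}
\item[(a)] $u'_\theta\leq2\delta$ for all $\theta\in I_\alpha$;
\item[(b)] $b'_v\leq3\delta$ for all $v\in V\cap V'$;
\item[(c)] $V\neq V'$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $z=w-w'$. Then $z\neq0$, since $w=w'$ would imply $u=u'$. Let $S=V\cap V'$ and
\[
t=z(V)=1-w'(S),\qquad t'=-z(V')=1-w(S).
\]
Both numbers lie in $[0,1]$. For $\theta\in I_\alpha$ we have $u_\theta=0$, so $\theta(z)=u'_\theta\geq0$. Since $\theta^+_{\alpha,v}(z)+\theta^-_{\alpha,v}(z)=2\delta t$, item (a) follows. The inequalities $\theta(z)\geq0$, and their counterparts for $\alpha'$, say that
\begin{equation}\label{eq:box}
|z_v-b_vt|\leq\delta t\quad(v\in V),\qquad|z_v+b'_vt'|\leq\delta t'\quad(v\in V').
\end{equation}
In particular $z_v\leq\delta t'$ on $S$. Hence $t-t'=z(S)\leq k\delta t'\leq t'$, that is, $t\leq2t'$. If $t'=0$, then $t=0$, and \eqref{eq:box} gives $z=0$. So $t'>0$, which proves (c). Finally, for $v\in S$, \eqref{eq:box} gives
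\[
b'_vt'\leq\delta t'-z_v\leq\delta t'+\delta t\leq3\delta t',
\]
and (b) follows.
\end{proof}

\subsection{Compatibility}
Fix a smooth convex function $\psi:\R\to\R$ such that $\psi''=2$ on $[0,2]$, $\psi''\leq 2$ everywhere, and $\psi=0$ on $[3,\infty)$. Then $0\leq\psi\leq9$ on $[0,\infty)$. For a label $\alpha=(V,b)$, define the convex function
\[
\rho_\alpha(a)=|w|^2-2+L\sum_{v\in V,\ b_v\leq3\delta}(w_v^2-w_v)+L\delta^2\sum_{\iota\in E\sqcup\Theta}\psi(a_\iota/\delta).
\]
By \eqref{eq:delta}, every $a=(w,u)\in K_\alpha^1$ satisfies
\begin{equation}\label{eq:rho}
\rho_\alpha(a)\leq0,\qquad\text{and}\qquad\rho_\alpha(a)\geq-3\ \text{ if $\alpha$ fits $w$}.
\end{equation}
The following estimate is the heart of the proof. It says that one quadratic map approximates the second derivative of $f$ on all the cones over a given point, with an error dominated by the convexity of the functions $\rho_\alpha$.

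\begin{lemma}\label{lem:key}
Let $x\in\R\times\R^\Theta$ with $x_0=1$. There is a quadratic map $Q^x:\R\times\R^\Theta\to\R^m$ such that
\[
\big|Q^x[\pi\dot a]-D^2f(w)[\dot w]\big|\leq D^2\rho_\beta(a)[\dot a]
\]
for every label $\beta$, every $a=(w,u)\in K_\beta^1$ with $\pi a=x$, and every $\dot a=(\dot w,\dot u)\in\spn K_\beta$ with $\dot w(E)=0$.
\end{lemma}
\begin{proof}
Let $a^j=(w^j,u^j)$ be the distinct points of $\bigcup_\alpha K^1_\alpha$ that are mapped to $x$. For each of them choose one label $\alpha_j=(V_j,b^j)$ with $a^j\in K^1_{\alpha_j}$. By Lemma~\ref{lem:two}(c), there are at most $2^k$ such points. Define linear maps $\ell_j:\R\times\R^\Theta\to\R^E$ by
\[
(\ell_j\xi)_v=\xi_{\theta^+_{\alpha_j,v}}\quad(v\in V_j),\qquad(\ell_j\xi)_v=0\quad(v\notin V_j),
\]
and put
\[
Q^x[\xi]=\sum_jD^2f(w^j)[\ell_j\xi].
\]
Let $\beta=(V,b)$, $a$ and $\dot a$ be as in the statement. Then $a=a^i$ for some $i$, although $\beta$ may differ from $\alpha_i$. Define $q\geq0$ by
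\[
q^2=\sum_{v\in V,\ b_v\leq3\delta}\dot w_v^2+\sum_{\iota:\ a_\iota\leq2\delta}\dot a_\iota^2 .
\]
From the definition of $\rho_\beta$,
\begin{equation}\label{eq:hess}
D^2\rho_\beta(a)[\dot a]\geq2|\dot w|^2+2Lq^2 .
\end{equation}
For every $j$ and every $v\in V_j$ we have
\begin{equation}\label{eq:read}
(\ell_j\pi\dot a)_v=\dot w_v-(b^j_v-\delta)\,\dot w(V_j)+\dot u_{\theta^+_{\alpha_j,v}},\qquad|b^j_v-\delta|\leq1 .
\end{equation}

Consider first $j=i$. Since $a\in K_{\alpha_i}$, the coordinates $w_v$ with $v\notin V_i$ and $u_\theta$ with $\theta\in I_{\alpha_i}$ vanish. The corresponding coordinates of $\dot a$ are therefore at most $q$ in absolute value. In particular, $|\dot w(V_i)|=|\dot w(E\setminus V_i)|\leq kq$. By \eqref{eq:read}, every coordinate of $\epsilon_i:=\ell_i\pi\dot a-\dot w$ is at most $(k+1)q$ in absolute value.

Consider next $j\neq i$. Apply Lemma~\ref{lem:two} to $a^j\in K^1_{\alpha_j}$ and $a\in K^1_\beta$. By item (a), $|\dot u_\theta|\leq q$ for $\theta\in I_{\alpha_j}$. If $v\in V_j\setminus V$, then $\dot w_v=0$. If $v\in V_j\cap V$, then $b_v\leq3\delta$ by item (b), so $|\dot w_v|\leq q$. By \eqref{eq:read}, every coordinate of $\epsilon_j:=\ell_j\pi\dot a$ is at most $(k+2)q$ in absolute value.

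Thus $|\epsilon_j|\leq c_0q$ for all $j$, and
\begin{align*}
\big|Q^x[\pi\dot a]-D^2f(w)[\dot w]\big|&=\Big|2D^2f(w)(\dot w,\epsilon_i)+\sum_jD^2f(w^j)[\epsilon_j]\Big|\\
&\leq2Bc_0q|\dot w|+2^kBc_0^2q^2\leq|\dot w|^2+Lq^2 .
\end{align*}
Together with \eqref{eq:hess}, this proves the lemma.
\end{proof}

We now pass from the slices $K^1_\alpha$ to the whole cones. In the rest of the paper, $\lambda$ ranges over the standard basis vectors of $\R^m$ and their negatives. Writing $\tau=\tau(a)$, put
\[
h_{\alpha,\lambda}(a)=\tau\big(\langle\lambda,f(w/\tau)\rangle+\rho_\alpha(a/\tau)\big)\quad\text{if }\tau>0,
\]
and $h_{\alpha,\lambda}(a)=0$ if $\tau=0$. These functions are positively homogeneous of degree one. They have to be smoothed near $\{\tau=0\}$.

\begin{proposition}\label{prop:key}
For every $\eta>0$ there are smooth functions $H_{\alpha,\lambda}$ on $\R^E\times\R^\Theta$ such that:
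\begin{itemize}
\item[(a)] $|H_{\alpha,\lambda}-h_{\alpha,\lambda}|\leq\eta$ on $K_\alpha$;
\item[(b)] for every $x\in\R\times\R^\Theta$ there is a quadratic map $\hat Q^x:\R\times\R^\Theta\to\R^m$ with
\[
D^2H_{\alpha,\lambda}(a)[\dot a]\geq\langle\lambda,\hat Q^x[\pi\dot a]\rangle
\]
for all $\alpha$ and $\lambda$, all $a\in K_\alpha$ with $\pi a=x$, and all $\dot a\in\spn K_\alpha$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $h=h_{\alpha,\lambda}$. Let $a\in K_\alpha$ with $\tau=\tau(a)>0$, let $x=\pi a$, so that $x_0=\tau$, and let $\dot a\in\spn K_\alpha$. By homogeneity,
\[
D^2h(a)[\dot a]=\tau^{-1}D^2h(a/\tau)\big[\dot a-\tau(\dot a)\,a/\tau\big].
\]
The vector in brackets lies in $\spn K_\alpha$ and is tangent to $\{\tau=1\}$, where $h=\langle\lambda,f\rangle+\rho_\alpha$. Hence Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:hom}
D^2h(a)[\dot a]\geq\langle\lambda,\tilde Q^x[\pi\dot a]\rangle,\qquad\tilde Q^x[\xi]:=x_0^{-1}Q^{x/x_0}\big[\xi-\xi_0x/x_0\big].
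\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. The function $F=\chi(\tau)h$, extended by zero to $\{\tau\leq1\}$, is smooth. It is the sum of a smooth function of $w$ and of the terms $L\delta^2\chi(\tau)\tau\,\psi(u_\theta/(\delta\tau))$. On the set $\{a\geq0,\ \tau\leq2\}$ all the $w_v$ lie in $[0,2]$. Since $3\delta\leq1$, the term indexed by $\theta$ vanishes near each point of this set at which $u_\theta>2$. By compactness there is $C\geq0$ such that
\[
D^2F(a)[\dot a]\geq-C\sum_{\iota:\ a_\iota\leq2}\dot a_\iota^2\qquad(a\geq0,\ \tau(a)\leq2).
\]
Put $\tilde F=F+C\sum_\iota\psi(a_\iota)$. At points $a\geq0$ we have $D^2\tilde F\geq0$ if $\tau\leq2$, and $D^2\tilde F\geq D^2h$ if $\tau>2$. Moreover, $\tilde F-h$ is bounded on $\{a\geq0\}$, because $h$ is bounded on $\{a\geq0,\ \tau\leq2\}$.

Define $H_{\alpha,\lambda}(a)=t\tilde F(a/t)$, with the same $t>0$ for all $\alpha$ and $\lambda$. By the homogeneity of $h$, item (a) holds when $t$ is small. By \eqref{eq:hom}, item (b) holds with $\hat Q^x=\tilde Q^x$ if $x_0>2t$ and $\hat Q^x=0$ otherwise.
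\end{proof}

\section{Tverberg's theorem}\label{sec5}
In this section, we first record the prime power case. We then combine Sections~\ref{sec3} and \ref{sec4} to treat all other values of $r$.

\subsection{The prime power case}

\begin{theorem}\label{thm:pp}
Let $M$ be an $n$-dimensional Hadamard manifold and let $r'\geq r$ be a prime power. Then
\[
(r-1)(n+1)+1\leq T_r(M)\leq(r'-1)(n+1)+1 .
\]
In particular, $T_r(M)=(r-1)(n+1)+1$ if $r$ is a prime power.
\end{theorem}
\begin{proof}
Let $N=(r'-1)(n+1)+1$ and $x_1,\ldots,x_N\in M$. We use the pseudo-convex combinations of \cite{zh,bcm}. On the simplex with $i$ vertices define $c_i$ by $c_1=x_1$ and
\[
c_i\big((1-t)w,t\big)=\gamma_{c_{i-1}(w),x_i}(t),\qquad t\in[0,1].
\]
The right-hand side is continuous in $(w,t)$ and independent of $w$ at $t=1$, so $c_i$ is well defined and continuous. By induction, $c_N(w)\in\co\{x_i:w_i>0\}$. Since $M$ is homeomorphic to $\R^n$, Theorem~\ref{thm:top}(a) gives $r'$ disjoint subsets whose convex hulls have a common point. Merging some of them and adding the unused points gives the upper bound.

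For the lower bound, take $M_s=M$ with the coordinates given by $z\mapsto\exp_o(sz)$, for a fixed $o\in M$. Then $M_s$ converges to $Q=0$, with $\mu=0$. Choose $(r-1)(n+1)$ distinct points so that $r-1$ of them converge to each vertex of an $n$-simplex in $\{|x|<1/2\}$. Suppose that, along a sequence $s\to0$, they have a partition into $r$ sets with intersecting hulls. We may assume that the partition is fixed. By Lemma~\ref{lem:limit}(a), some point of the simplex lies in the Euclidean hull of each limiting part. One of its barycentric coordinates is positive, so all $r$ parts contain a copy of the same vertex. This is impossible.
\end{proof}

\subsection{Failure for all other numbers of parts}

\begin{theorem}\label{thm:main}
Assume that $r$ is not a prime power. There is an integer $n_r$ with the following property. Let $n\geq n_r$, let $W$ be an open ball in the hyperbolic space $(\mathbb B^n,g_0)$, and put
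\[
N=(r-1)(n+1)+\left\lfloor\frac{n+1}{n_r}\right\rfloor .
\]
Then there is a smooth symmetric $2$-tensor $\kappa$, compactly supported in $W$, such that for all sufficiently small $s>0$ the Hadamard manifold $M_s=(\mathbb B^n,g_0+s\kappa)$ contains a set $A$ of $N$ points with $\cco(A)\subset W$ and
\begin{equation}\label{eq:empty}
\cco(A_1)\cap\cdots\cap\cco(A_r)=\emptyset\quad\text{for every partition }A=A_1\sqcup\cdots\sqcup A_r .
\end{equation}
In particular, $M_s$ satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
The proof is divided into four steps.

\emph{Step 1: the map.} Let $m=3r+1$, let $E$ have $k=(r-1)(m+1)+1$ elements, and take $f$ from Theorem~\ref{thm:top}(b). The $r$-tuples in $\Delta(E)$ with pairwise disjoint supports form a compact set, on which the diameter of $\{f(w^1),\ldots,f(w^r)\}$ is positive. After approximating $f$ by a polynomial map and multiplying by a large constant, we may assume that $f$ is smooth on $\R^E$ and that
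\begin{equation}\label{eq:gap}
\max_j|f(w^j)-y|_\infty>4
\end{equation}
for every such tuple and every $y\in\R^m$. Apply Section~\ref{sec4} to $f$, and put $n_r=1+d+m$. Write $n+1=l\,n_r+l'$ with $l\geq1$ and $0\leq l'<n_r$.

\emph{Step 2: the points.} Consider the vector spaces
\[
X=(\R\times\R^\Theta)^l\times\R^{l'},\qquad Y=(\R^m)^l .
\]
For $1\leq i\leq l$, we denote the $i$-th blocks of $x\in X$ and $y\in Y$ by $x^i\in\R\times\R^\Theta$ and $y^i\in\R^m$. Form the following list of vectors of $X\times Y$, in which all unspecified components are zero:
\begin{itemize}
\item[(i)] for each $i$ and each $v\in E$, one vector with $x^i=\pi(e_v)$ and $y^i=f(e_v)$;
\item[(ii)] for each $i$ and each $\theta\in\Theta$, $r-1$ copies of the vector with $x^i=\pi(e_\theta)$;
\item[(iii)] $r-1$ copies of each standard basis vector of $\R^{l'}$.
\end{itemize}
The length of the list is
\[
l\big(k+(r-1)d\big)+(r-1)l'=(r-1)(n+1)+l=N .
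\]
Let $\sigma(x)$ be the sum of all coordinates of $x\in X$, with the coordinates $x^i_0$ given the weight $3d$. Since $|\theta(e_v)|\leq2$, $\sigma$ is positive on the $X$-component of every listed vector. Divide each vector $(x,y)$ by $\sigma(x)$. We obtain points $z_1,\ldots,z_N$ of the affine space $\{\sigma=1\}\times Y$, whose dimension is $l(1+d)+l'-1+lm=n$.

Let $P$ be the Euclidean convex hull of their $X$-components. By homogeneity of the hyperbolic space we may assume that $W$ is centered at $0$. Choose $0<\varrho\leq1/2$ with $\{|x|<\varrho,\ |y|<\varrho\}\subset W$. Identify $Y$ with $\R^\mu$, and identify $\{\sigma=1\}$ affinely with $\R^p$ in such a way that $P$ lies in the open ball of radius $\varrho$ about $0$. The blocks $x^i$ are then affine functions on $\R^p$.

Let $\Sigma$ be the set of all $x\in P$ for which the list has a partition into $r$ parts such that $x$ lies in the Euclidean hull of the $X$-components of each part. This set is compact. We claim that $\max_ix^i_0>0$ on $\Sigma$. Otherwise no point of type (i) has positive weight in any of the $r$ representations of some $x\in\Sigma$. The other points are positive multiples of standard basis vectors of $X$. Some coordinate of $x$ is then positive, and every part contains a copy of the corresponding basis vector. There are only $r-1$ copies, so the claim holds. By compactness, we can fix $\eta>0$ with
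\begin{equation}\label{eq:eta}
\max_ix^i_0\geq3\eta\qquad\text{for all }x\in\Sigma .
\end{equation}

\emph{Step 3: the metric.} Take the functions $H_{\alpha,\lambda}$ given by Proposition~\ref{prop:key} for this $\eta$. For $\nu=(i,\alpha,\lambda)$, define
\begin{gather*}
P_\nu=\{x\in P:\ x^i\in\pi(K_\alpha)\},\qquad\langle\lambda_\nu,y\rangle=\langle\lambda,y^i\rangle,\\
h_\nu(x)=H_{\alpha,\lambda}\big((\pi|_{\spn K_\alpha})^{-1}x^i\big).
\end{gather*}
By Proposition~\ref{prop:key}(b), this family is compatible: at $x$ we may use the quadratic map $\xi\mapsto(\hat Q^{x^1}[\xi^1],\ldots,\hat Q^{x^l}[\xi^l])$. Let $\kappa$ be given by Proposition~\ref{prop:real}, with the same $\eta$. Let $A$ consist of $N$ distinct points of $M_s$ whose stretched coordinates converge to $z_1,\ldots,z_N$ as $s\to0$. By Lemma~\ref{lem:limit}, the sets $\cco(A)$ remain bounded in the stretched charts and their limit points lie over $P$. Hence $\cco(A)\subset W$ for small $s$.

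\emph{Step 4: no partition exists.} Suppose that \eqref{eq:empty} fails along a sequence $s\to0$. Passing to a subsequence, we may assume that the partition of the list is fixed and that, in the stretched charts, common points of the $r$ hulls converge to a point $(x,y)$. By Lemma~\ref{lem:limit}(a), $x$ lies in the Euclidean hull of the $X$-components of each part. So $x\in\Sigma$, and by \eqref{eq:eta} we can fix $i$ with $\tau:=x^i_0\geq3\eta$.

Let $V_j\subset E$ and $\Theta_j\subset\Theta$ be the sets of indices of the points of types (i) and (ii), respectively, that belong to block $i$ and to the $j$-th part. The sets $V_j$ are pairwise disjoint. Also $\bigcap_j\Theta_j=\emptyset$, since each $\theta$ has only $r-1$ copies in block $i$. The $j$-th representation of $x$ shows that
\[
x^i=\tau\,\pi(w^j,u^j),
\]
where $w^j\in\Delta(V_j)$ and $u^j\geq0$ is supported in $\Theta_j$. Choose a label $\alpha_j=(V_j,b^j)$ that fits $w^j$. By Lemma~\ref{lem:fit}, $\Theta_j\cap I_{\alpha_j}=\emptyset$. Therefore $K_{\alpha_j}$ contains $e_v$ for $v\in V_j$ and $e_\theta$ for $\theta\in\Theta_j$, and $(w^j,u^j)\in K^1_{\alpha_j}$.

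Fix $j$ and $\lambda$, and put $\nu=(i,\alpha_j,\lambda)$. Let $(\bar x,\bar y)$ be one of the points $z_1,\ldots,z_N$ in the $j$-th part. Then $\bar x^i=\pi(\bar a)$, where $(\bar a,\bar y^i)$ is zero, or a positive multiple of $(e_\theta,0)$ with $\theta\in\Theta_j$, or a positive multiple of $(e_v,f(e_v))$ with $v\in V_j$. In each case $\bar x\in P_\nu$ and $h_{\alpha_j,\lambda}(\bar a)\leq\langle\lambda,\bar y^i\rangle$; in the last case this follows from the first inequality in \eqref{eq:rho}. By Proposition~\ref{prop:key}(a),
\[
h_\nu(\bar x)-\langle\lambda_\nu,\bar y\rangle\leq\eta .
\]
Proposition~\ref{prop:real}(b) now gives $h_\nu(x)-\langle\lambda_\nu,y\rangle\leq2\eta$. Using Proposition~\ref{prop:key}(a) again, we obtain
\[
\tau\big(\langle\lambda,f(w^j)\rangle+\rho_{\alpha_j}(w^j,u^j)\big)\leq\langle\lambda,y^i\rangle+3\eta .
\]
Divide by $\tau\geq3\eta$ and use the second inequality in \eqref{eq:rho}. This gives $\langle\lambda,f(w^j)-y^i/\tau\rangle\leq4$. Since $\lambda$ and $j$ are arbitrary,
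\[
|f(w^j)-y^i/\tau|_\infty\leq4,\qquad j=1,\ldots,r .
\]
The points $w^j$ have pairwise disjoint supports, so this contradicts \eqref{eq:gap}.
\end{proof}

\begin{remark}\,
\begin{enumerate}
\item[(i)] By Theorems~\ref{thm:pp} and \ref{thm:main}, Tverberg's theorem for $r$ parts holds in all Hadamard manifolds if and only if $r$ is a prime power. This is so whether one uses convex hulls or closed convex hulls.
\item[(ii)] Theorem~\ref{thm:pp} gives $T_2(M)=n+2$. Thus \eqref{eq:main} exceeds the Calder--Eckhoff bound by $\lfloor(n+1)/n_r\rfloor$. The upper bound in the same theorem shows that linear growth in $n$ is the correct order of the largest possible excess.
\item[(iii)] The number $n_r$ depends on a bound for the second derivative of $f$, and we have not made it explicit. We do not determine the smallest dimension in which the theorem fails.
\end{enumerate}
\end{remark}

\subsection{Generic metrics}
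Let $\mathcal G_n$ be the set of complete smooth metrics of negative sectional curvature on $\R^n$, with the topology of $C^1$ convergence on compact sets.

\begin{theorem}\label{thm:generic}
If $r$ is not a prime power and $n\geq n_r$, then \eqref{eq:main} holds on an open and dense subset of $\mathcal G_n$.
\end{theorem}
\begin{proof}
Let $\mathcal U\subset\mathcal G_n$ be the set of metrics for which some set of $N$ points satisfies \eqref{eq:empty}, with $N$ as in Theorem~\ref{thm:main}.

We first prove that $\mathcal U$ is open. Let $g\in\mathcal U$. There are finitely many partitions, and compact sets with empty intersection have neighborhoods with empty intersection. So it suffices to show the following: if $C$ is compact and $g$-convex and $\varepsilon>0$, then some compact set $\Omega$, with $C\subset\Omega\subset\{\dist(\cdot,C)\leq2\varepsilon\}$, is convex for all metrics near $g$. Take $o\in C$ and $\varepsilon'>0$ with $\varepsilon'\dist(\cdot,o)^2\leq\varepsilon/2$ on $C$. The function $\dist(\cdot,C)+\varepsilon'\dist(\cdot,o)^2$ is the sum of a convex function and a smooth function with positive definite Hessian. By the approximation theorem of Greene and Wu \cite{gw}, it is uniformly within $\varepsilon/2$ of a smooth function $G$ with positive definite Hessian. The set $\Omega=\{G\leq\varepsilon\}$ satisfies the required inclusions, and it is compact and connected. The Hessian of $G$ remains positive definite near $\Omega$ for every $g'\in\mathcal G_n$ close to $g$. By Lemma~\ref{lem:sub}, $\Omega$ is $g'$-convex.

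To prove density, write a given $g\in\mathcal G_n$ in normal coordinates at a point $o$. Let $\bar g$ be the hyperbolic metric, also written in normal coordinates, so that $\bar g-g=O(|z|^2)$. With $\chi$ as in the proof of Proposition~\ref{prop:key} and $0<t<1$, put
\[
\chi_t(z)=\chi\big(\log|z|/\log t\big),\qquad g^t=g+\chi_t(\bar g-g),
\]
where $\chi_t(0)=1$. Then $g^t=g$ for $|z|\geq t$ and $g^t=\bar g$ for $|z|\leq t^2$. Moreover, $|z||D\chi_t|+|z|^2|D^2\chi_t|=O(1/|\log t|)$ as $t\to0$. It follows that $g^t\to g$ in $C^1$, and that on $\{|z|\leq t\}$ the curvature tensor of $g^t$ is
\[
(1-\chi_t)\operatorname{Rm}_g(o)+\chi_t\operatorname{Rm}_{\bar g}(o)+o(1).
\]
Thus $g^t\in\mathcal G_n$ for small $t$, and $W=\{|z|<t^2\}$ is isometric to a hyperbolic ball. Take $\kappa$ and $A$ from Theorem~\ref{thm:main} for this ball. For small $s$, the metric $g^t+s\kappa$ belongs to $\mathcal G_n$. The compact hulls in \eqref{eq:empty} lie in $W$, and they are convex for this metric as well, because geodesics in a Hadamard manifold are unique. Hence $g^t+s\kappa\in\mathcal U$, which completes the proof.
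\end{proof}

\end{document}
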